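# Limit Laws for Grid Search in the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest sample mean $M_n$ produced by a grid search that makes $n$ independent replications at each of $e^{cn+o(n)}$ space-filling points. Ensor and Glynn found the limit in probability of $M_n$ when the cumulant generating function is smooth and a certain tilting equation has a root. We prove almost sure convergence, to a possibly infinite limit, for every weakly continuous family of integrable noise laws. When the root exists and the cumulant generating function is locally bounded beyond it, we show that the fluctuations of $M_n$ have order exactly $1/n$, and we determine the class of all subsequential limit laws. For a regular design and a unique, smooth, nondegenerate interior maximum of the effective objective, we find an explicit centering and a nonresonance condition under which $M_n$ and the selected point have independent Gumbel and Gaussian limits. Lattice noise can satisfy this condition. If the number of points is $e^{cn+o(\sqrt n)}$, the condition is also necessary for a Gumbel limit.

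## 1. INTRODUCTION

Suppose that the performance $\alpha(\theta)=\mathrm EX(\theta)$ of a system can be evaluated only by simulation, and is to be maximized over $\Lambda=[0,1]^d$. Grid search takes points $\theta_1,\dots,\theta_{m_n}$, averages $n$ independent copies of $X(\theta_j)$ at each point, and reports
$$M_n=\max_{j\le m_n}\overline X_n(\theta_j),$$
together with a point $\hat\theta_n$ at which this maximum is attained. All simulations are independent, including those at repeated points. The design is deterministic and may depend on $n$; random designs are handled by conditioning.

For light-tailed noise, the search is consistent when $\log m_n/n\to0$; see [Dev78] and [EG97]. Throughout this paper we work in the critical case
$$c_n:=\frac{\log m_n}{n}\to c\in(0,\infty).\tag{1.1}$$
Put $\psi(\theta,\gamma)=\log \mathrm Ee^{\gamma X(\theta)}$. Ensor and Glynn [EG97, Theorem 4.1] assume that for each $\theta$ the equation
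$$\gamma\psi_\gamma(\theta,\gamma)-\psi(\theta,\gamma)=c\tag{1.2}$$
has a root $\gamma(\theta)>0$, and that $\psi$ is $C^2$ on $\Lambda\times[0,\gamma_0]$ for some $\gamma_0>\sup_\theta\gamma(\theta)$. For space-filling designs, they prove that $M_n$ converges in probability to $\max_\theta\psi_\gamma(\theta,\gamma(\theta))$. Chia and Glynn [CG13] later obtained rates of convergence and limit distributions for random search in the consistent regime.

More is known in the critical case when the law of $X(\theta)$ does not depend on $\theta$, so that $nM_n$ is a maximum of identically distributed random walks. For nonlattice steps, the limit is Gumbel after a correction of $(2\gamma)^{-1}\log n$. For lattice steps, only discrete subsequential limits occur. See [Ivc73], [Dur79], [Kab09] and [Kab10], and see [MY20] for slower growth of $m_n$. We know of no corresponding description when the law varies with $\theta$, as it does in an optimization problem. Here the points have different tilting parameters, and lattice and nonlattice laws can lie arbitrarily close to one another.

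We strengthen the theorem of Ensor and Glynn in three steps. First, we replace the root and smoothness assumptions by weak continuity, and obtain almost sure convergence. Second, under hypotheses weaker than theirs, we show that $n(M_n-b_n)$ is tight for suitable $b_n$ and determine exactly which limit laws can occur. Third, for regular designs and a smooth nondegenerate interior maximum, we compute $b_n$ and the limit law. The logarithmic correction then has coefficient $(d+1)/(2\gamma)$. Moreover, the dependence on $\theta$ can erase the lattice structure, so that lattice noise has a Gumbel limit. When $\log m_n=cn+o(\sqrt n)$, we give a necessary and sufficient condition for this.

The proofs use the exponential change of measure of [BR60] and [Pet65], and the band-limited test functions of Stone's local limit theorem [Sto65]. Sharp tail estimates have been combined with Laplace's method over a mixing parameter before, for example in [DVC25].

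Section 2 gives the almost sure limit. Section 3 classifies the limit laws of the fluctuations. Section 4 treats the smooth case and the lattice criterion.

## 2. GRID SEARCH WITH ARBITRARY NOISE

We take $X(\theta)$ to be integrable for every $\theta$, and assume:

**A1.** The law of $X(\theta)$ is weakly continuous in $\theta\in\Lambda$.

**A2.** For every box $A\subseteq\Lambda$ with nonempty interior, $\liminf_n m_n^{-1}\#\{j\le m_n:\theta_j\in A\}>0$.

A2 is the design condition of [EG97], and their hypotheses also imply A1. Indeed, suppose that $\psi$ is continuous on $\Lambda\times[0,\gamma_0]$. The laws tilted by $\gamma_0/2$ are then weakly continuous, by the continuity theorem for moment generating functions. Undoing the tilt gives vague continuity of the original laws, which for probability measures is weak continuity.

Define the *effective objective* and its supremum by
$$k(\theta)=\inf_{\gamma>0}\frac{c+\psi(\theta,\gamma)}{\gamma},\qquad k^*=\sup_{\theta\in\Lambda}k(\theta)\in(-\infty,\infty].\tag{2.1}$$

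**THEOREM 2.1.** *Assume (1.1), A1 and A2. Then $M_n\to k^*$ a.s.*

When (1.2) has a root, $k(\theta)=\psi_\gamma(\theta,\gamma(\theta))$, so this contains Theorem 4.1 of [EG97]. It also covers noise for which (1.2) has no root, such as a Bernoulli variable with success probability above $e^{-c}$, and noise with no exponential moments. The infimum in (2.1) is familiar as the speed of a branching random walk [Big76]. Related large deviation bounds for mixtures appear in [DiZ92].

PROOF. By A1 the laws are tight. Choose $R$ with $\mathrm P(X(\theta)\ge-R)\ge e^{-c/2}$ for all $\theta$. Then $\psi(\theta,\gamma)\ge-\gamma R-c/2$.

Let $x>k^*$. For each $\theta$ there is $\gamma>0$ with $c+\psi(\theta,\gamma)<\gamma x$. Any such $\gamma$ satisfies $\gamma(x+R)>c/2$, and so exceeds $\gamma_x:=c/(2(x+R))>0$. Chernoff's bound gives
$$\mathrm P(M_n>x+\epsilon)\le m_ne^{-n(c+\gamma_x\epsilon)}.$$
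This is summable for every $\epsilon>0$, so $\limsup M_n\le k^*$ a.s.

Now let $x<k^*$, and choose $\theta_0$ and $x<x_1<x_2<x_3<k(\theta_0)$. The function $I_+(y)=\sup_{\gamma\ge0}(\gamma y-\psi(\theta_0,\gamma))$ is convex, vanishes for $y\le\alpha(\theta_0)$, and is at most $c$ at $x_3$. Hence $I_+(x_2)<c$. Cramér's theorem [DZ98, Corollary 2.2.19], which needs no exponential moments, states that
$$l^{-1}\log\mathrm P(\overline X_l(\theta_0)\ge x_2)\to-I_+(x_2)\qquad\text{as }l\to\infty.$$
We can therefore fix $l$ and $c'\in(0,c)$ such that
$$\mathrm P(\overline X_l(\theta)>x_1)>e^{-lc'}$$
at $\theta=\theta_0$. By A1 and the portmanteau theorem, this inequality persists on a box $A$ with nonempty interior.

Split the $n$ replications into blocks of length $l$ and a remainder of fewer than $l$ terms. If each block mean exceeds $x_1$ and each remaining term is at least $-R$, then $\overline X_n>x$ for large $n$. Thus $\mathrm P(\overline X_n(\theta)>x)\ge e^{-nc'-lc/2}$ on $A$. By A2, for some $\delta>0$ and all large $n$,
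$$\mathrm P(M_n\le x)\le\exp(-\delta m_ne^{-nc'}).$$
This is summable as well, so $\liminf M_n\ge k^*$ a.s. □

## 3. GRID SEARCH WITH LIGHT-TAILED NOISE

Fluctuation results require a further assumption. In the Bernoulli example above, $M_n=1$ for all large $n$. We use the following local form of the root condition, which is implied by the hypotheses of [EG97].

**A3.** For each $\theta\in\Lambda$, (1.2) has a root $\gamma(\theta)>0$, and there is $\gamma'>\gamma(\theta)$ such that $\psi(\cdot,\gamma')$ is bounded above near $\theta$.

Put $G(\theta,z)=\mathrm Ee^{zX(\theta)}$. By A1 and uniform integrability, $G$ and its $z$-derivatives are jointly continuous on the product of the neighborhood in A3 and the strip $0<\operatorname{Re}z<\gamma'$. Since $c>0$, each $X(\theta)$ is nondegenerate, and the left side of (1.2) has derivative $\gamma\psi_{\gamma\gamma}>0$. It follows that $\gamma(\cdot)$ and $k(\cdot)$ are continuous. Let $\Theta^*$ be the set of maximizers of $k$.

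By compactness, there is $\eta>0$ such that on $D=\{(\theta,b):|b-k(\theta)|\le2\eta\}$ the equation $\psi_\gamma(\theta,\tau)=b$ has a continuous solution $\tau=\tau(\theta,b)$, with values in some $[\gamma_-,\gamma_+]\subset(0,\infty)$. Set
$$\sigma^2(\theta,b)=\psi_{\gamma\gamma}(\theta,\tau),\qquad I(\theta,b)=\tau b-\psi(\theta,\tau).$$
Then
$$I(\theta,k(\theta))=c,\qquad \partial_bI=\tau\in[\gamma_-,\gamma_+].\tag{3.1}$$

Let $\mathrm Q$ be the measure under which the replications are i.i.d. with law $e^{\tau x-\psi(\theta,\tau)}\mathrm P(X(\theta)\in dx)$. This law has mean $b$ and variance $\sigma^2$. On $D$, its variance is bounded away from zero and its fourth moment is bounded. With $S_n=n\overline X_n(\theta)$, define
$$w_n(\theta,b)=\frac{e^{-nI(\theta,b)}}{\tau\sigma\sqrt{2\pi n}},\qquad \rho_{n,\theta,b}(dy)=\sigma\sqrt{2\pi n}\;\mathrm Q(S_n-nb\in dy).$$
The change of measure gives the exact identity
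$$\mathrm P(S_n-nb\in dy)=w_n(\theta,b)\,\mu_{n,\theta,b}(dy),\qquad \mu_{n,\theta,b}(dy):=\tau e^{-\tau y}\rho_{n,\theta,b}(dy).\tag{3.2}$$

Let $h(\theta)$ be the maximal span of $X(\theta)$, with $h(\theta)=0$ in the nonlattice case. The function $h$ is bounded, because a weak limit of laws whose spans tend to infinity is degenerate. Put $T(\theta)=(2\pi/h(\theta))\mathbb Z$, with $T(\theta)=\{0\}$ if $h(\theta)=0$. For $r\in[0,1]$, let
$$\ell_{h,r}=h\sum_{q\in\mathbb Z}\delta_{h(q+r)}\quad(h>0),\qquad \ell_{0,r}=\text{Lebesgue measure}.$$
These measures are vaguely continuous in $(h,r)$. Finally, let $\mathcal S_0$ be the set of complex Schwartz functions $f$ for which $\hat f(t)=\int f(y)e^{-ity}dy$ has compact support. This set is dense in the Schwartz space.

The following local limit result imposes no relation between the spans at neighboring points.

**PROPOSITION 3.1.** *Assume A1 and A3. Let $(\theta^{(n)},b^{(n)})\to(\theta,b)$ in $D$, possibly along a subsequence of $n$, and write $\rho_n=\rho_{n,\theta^{(n)},b^{(n)}}$. Then:*

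i.) *$\rho_n([y,y+1])\le C$ for all $y$, where $C$ does not depend on $n$ or on the point of $D$;*

ii.) *every vague limit point of $\rho_n$ equals $\int\ell_{h(\theta),r}\,\lambda(dr)$ for some probability measure $\lambda$ on $[0,1]$;*

iii.) *if $f\in\mathcal S_0$ and the support of $\hat f$ contains no nonzero point of $T(\theta)$, then $\int f\,d\rho_n\to\hat f(0)$.*

PROOF. The Berry–Esseen theorem gives
$$\rho_n(J)=\int_Je^{-y^2/(2n\sigma^2)}dy+O(1),$$
uniformly over intervals $J$ and over $D$. This proves i.). It also shows that any limit point $\rho$ satisfies $\rho([-x,x])=2x+O(1)$. By i.), vague convergence of $\rho_n$ extends to Schwartz test functions.

Let $\chi(\theta,b,t)=e^{-itb}G(\theta,\tau+it)/G(\theta,\tau)$. For $f\in\mathcal S_0$, Fourier inversion gives
$$\int f\,d\rho_{n,\theta,b}=\sigma\sqrt{\frac n{2\pi}}\int\hat f(t)\,\chi(\theta,b,t)^n\,dt.\tag{3.3}$$
The function $\chi$ is jointly continuous, and $|\chi(\theta,b,t)|<1$ for $t\notin T(\theta)$. Thus $\int f\,d\rho_n\to0$ whenever the support of $\hat f$ misses $T(\theta)$. In other words, the Fourier transform of $\rho$ is supported on $T(\theta)$.

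For any $f\in\mathcal S_0$, the function $f*\rho$ is therefore bounded and has its spectrum in a finite subset of $T(\theta)$. It is consequently a trigonometric polynomial with those frequencies. Hence $\rho$ has period $h(\theta)$ if $h(\theta)>0$, and is translation invariant otherwise. Since its mean density is one, ii.) follows. Part iii.) follows from ii.) and the Poisson summation formula. □

We next choose the centering. Let $U=\{\theta:k(\theta)\ge k^*-\eta\}$. For $|b-k^*|\le\eta$, put
$$W_n(b)=\sum_{j\le m_n,\ \theta_j\in U}w_n(\theta_j,b).$$
Fix $\epsilon\in(0,\eta]$. By (1.1), (3.1) and A2, $W_n(b)\to0$ uniformly for $b\ge k^*+\epsilon$, and $W_n(b)\to\infty$ uniformly for $b\le k^*-\epsilon$. So the equation $W_n(b)=1$ has a solution for large $n$. Call $(b_n)$ a *centering sequence* if $W_n(b_n)\to1$. Every such sequence converges to $k^*$.

For $p=(\gamma,h,r)\in(0,\infty)\times[0,\infty)\times[0,1]$, let $\nu_p(dy)=\gamma e^{-\gamma y}\ell_{h,r}(dy)$. For a compactly supported probability measure $\pi$ on this set, define
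$$\nu_\pi=\int\nu_p\,\pi(dp),\qquad F_\pi(x)=\exp\big(-\nu_\pi((x,\infty))\big).$$
Each $F_\pi$ is a nondegenerate distribution function. Point masses $\pi$ give the Gumbel laws when $h=0$, and their discrete analogues when $h>0$.

**THEOREM 3.1.** *Assume (1.1) and A1–A3, and let $(b_n)$ be a centering sequence.*

i.) *The sequence $n(M_n-b_n)$ is tight. Each subsequential limit law is an $F_\pi$, where $\pi$ is carried by the closure $\Pi$ of $\{(\gamma(\theta),h(\theta)):\theta\in\Theta^*\}\times[0,1]$.*

ii.) *If $X(\theta)$ is nonlattice and $\gamma(\theta)=\gamma^*$ for every $\theta\in\Theta^*$, then*
$$\mathrm P\big(n\gamma^*(M_n-b_n)\le x\big)\to\exp(-e^{-x}),\qquad x\in\mathbb R.$$

iii.) *Conversely, for every $c>0$, every $F_\pi$ occurs as such a subsequential limit for some model, design and centering sequence. One can take $d=3$, a real-analytic $\psi$, and a single design sequence, so that the hypotheses of [EG97, Theorem 4.1] hold.*

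Thus the $F_\pi$ are exactly the limit laws that can arise under the hypotheses of Ensor and Glynn. Parts i.) and ii.) need no differentiability in $\theta$, and place no restriction on the shape of $k$ near its maximum. Part ii.) applies in particular whenever the maximizer is unique and the noise there is nonlattice. A similar competition between Gumbel variables of different scales is studied for Gaussian samples with unequal variances in [ZMM26].

PROOF. Write $w_j=w_n(\theta_j,b_n)$, and let
$$L_n=\sum_{\theta_j\in U}w_j\,\mu_{n,\theta_j,b_n}.$$
Fix $x$. By Chernoff's bound with parameter $\gamma(\theta)$, the probability $\mathrm P(\overline X_n(\theta)>b_n+x/n)$ is at most $e^{-n(c-o(1))}$ uniformly on $\Lambda$. Outside $U$, it is at most $e^{-n(c+\gamma_-\eta/2)}$ for large $n$. Proposition 3.1 i.) shows that $L_n((x,\infty))$ is bounded. Independence and (3.2) now give
$$\mathrm P(n(M_n-b_n)\le x)=\exp\big(-L_n((x,\infty))\big)+o(1).\tag{3.4}$$

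Let $\mathcal M$ be the set of measures $\mu$ such that
$$\mu((y,y+1))\le C'(e^{-\gamma_-y}+e^{-\gamma_+y})\quad\text{for all }y.$$
Take $C'$ large enough that $\mathcal M$ contains every $\mu_{n,\theta,b}$ and the set $\mathcal K=\{\nu_\pi:\pi(\Pi)=1\}$. Both $\mathcal M$ and $\mathcal K$ are convex and vaguely compact. Within $\mathcal M$, vague convergence implies convergence of $\mu((x,\infty))$ at continuity points of the limit. Metrize $\mathcal M$ by
$$\Delta(\mu,\mu')=\sum_{q\ge1}2^{-q}\Big|\int f_q\,d(\mu-\mu')\Big|,$$
where the $f_q\in C_c(\mathbb R)$ determine vague convergence and are scaled so that $\int|f_q|\,d\mu\le1$ on $\mathcal M$. The function $\Delta(\cdot,\mathcal K)$ is bounded and convex.

By (3.1), the points with $k(\theta_j)\le k^*-\epsilon$ have total weight tending to zero, for each $\epsilon>0$. This remains true for some sequence $\epsilon_n\to0$. Any sequence of points with $k(\theta^{(n)})>k^*-\epsilon_n$ has a subsequence converging to a point of $\Theta^*$. Proposition 3.1 ii.) therefore yields
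$$\sup_{k(\theta)>k^*-\epsilon_n}\Delta(\mu_{n,\theta,b_n},\mathcal K)\to0.$$
By convexity, $\Delta(L_n/W_n(b_n),\mathcal K)\to0$. Hence every subsequence has a further subsequence along which $L_n\to\nu_\pi\in\mathcal K$. With (3.4), this proves i.). In case ii.), the only element of $\mathcal K$ is $\gamma^*e^{-\gamma^*y}dy$.

For iii.), let $\pi$ be supported in a box $[\gamma_1,\gamma_2]\times[0,h_1]\times[0,1]$, where $0<\gamma_1<\gamma_2$ and $h_1>0$. Identify $\Lambda$ affinely with this box, and write $\theta=(\gamma,h,a)$. Put $e_h(z)=(e^{hz}-1-hz)/h^2$ and $e_0(z)=z^2/2$. Define
$$\psi(\theta,z)=v\big(e_h(z)-ze_h'(\gamma)\big)-az,\qquad v=\frac{c}{\gamma e_h'(\gamma)-e_h(\gamma)}.$$
For $h>0$, $X(\theta)$ is a translate of $h$ times a Poisson variable with mean $v/h^2$. For $h=0$, it is Gaussian. The function $\psi$ is real-analytic, and
$$\gamma(\theta)=\gamma,\qquad h(\theta)=h,\qquad k(\theta)=-a,\qquad k^*=0.$$

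Take $m_n=\lceil n^{3/4}e^{cn}\rceil$, and let $n$ run through the large powers of two. Start with i.i.d. uniform design points. By (3.1),
$$w_n(\theta,0)\le Cn^{-1/2}e^{-cn-n\gamma_-a},$$
so the expectation of $W_n(0)$ is $O(n^{-3/4})$. This is summable over powers of two. We can thus fix a realization that satisfies A2 and has $W_n(0)\to0$.

Choose probability measures $\pi_n\Rightarrow\pi$ on the box, each with at most $n$ atoms. For an atom $p=(\gamma,h,r)$, choose $a\in[0,h/n]$ so that $S_n\in h(r+\mathbb Z)$ a.s. at $\theta_p=(\gamma,h,a)$. If $h=0$, take $a=0$. By (3.1), $w_n(\theta_p,0)$ has exact order $n^{-1/2}e^{-cn}$, uniformly in $p$.

Take $\lceil\pi_n(\{p\})/w_n(\theta_p,0)\rceil$ copies of each $\theta_p$. Their total number is $O(\sqrt n\,e^{cn})=o(m_n)$. Use them to overwrite the last entries of $\theta_1,\dots,\theta_{m_n}$. The indices overwritten in all stages have density zero, so A2 is preserved. At stage $n$, the points overwritten earlier have total weight $O(m_{n/2}e^{-cn})\to0$, and the copies of $\theta_p$ have total weight $\pi_n(\{p\})+O(e^{-cn})$. Hence $W_n(0)\to1$, and we may take $b_n=0$ for these $n$.

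Suppose that atoms $p_n$ of $\pi_n$ converge to $p=(\gamma,h,r)$. By Proposition 3.1 ii.), any limit point of $\rho_{n,\theta_{p_n},0}$ is a mixture of the measures $\ell_{h,r'}$. When $h>0$, it is also carried by $h(r+\mathbb Z)$. In either case it equals $\ell_{h,r}$. By compactness, $\Delta(\mu_{n,\theta_p,0},\nu_p)\to0$ uniformly over the atoms of $\pi_n$. Therefore $L_n\to\nu_\pi$, and (3.4) completes the proof. □

## 4. GRID SEARCH WITH SMOOTHLY VARYING NOISE

We now compute the centering and the limit law when the maximum is nondegenerate and the design is regular.

**A4.** The function $k$ has a unique maximizer $\theta^*$, which is interior to $\Lambda$. Write $\gamma^*=\gamma(\theta^*)$ and $h=h(\theta^*)$. The function $\psi$ is $C^2$ near $(\theta^*,\gamma^*)$, and the matrix
$$B=\Big[-\nabla_\theta^2\psi+\frac{\nabla_\theta\psi_\gamma\,(\nabla_\theta\psi_\gamma)^{\mathsf T}}{\psi_{\gamma\gamma}}\Big](\theta^*,\gamma^*)\tag{4.1}$$
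is positive definite. If $h>0$, we also require that $G(\theta,z)$ have two jointly continuous $\theta$-derivatives for $\theta$ near $\theta^*$ and $\operatorname{Re}z$ near $\gamma^*$.

**A5.** There is a probability density $g$ on $\Lambda$, continuous and positive at $\theta^*$, such that
$$\sup_{\text{boxes }A}\Big|m_n^{-1}\#\{j\le m_n:\theta_j\in A\}-\int_Ag\Big|=o(n^{-d}).$$

One has $B=-\gamma^*\nabla^2k(\theta^*)$, so positive definiteness is the usual second-order condition. Because $m_n$ grows exponentially, A5 is mild. It holds for regular grids, and almost surely for i.i.d. points drawn from such a density $g$. When $h>0$, Cauchy's formula extends the smoothness in A4 to all $z$-derivatives of $G$. For complex $z$, we write $\psi$ for a local branch of $\log G$.

Define $k_n$ by (2.1) with $c_n$ in place of $c$. Let $\theta_n^*$ be a maximizer of $k_n$, and put $k_n^*=k_n(\theta_n^*)$ and $\gamma_n=\tau(\theta_n^*,k_n^*)$. With $\sigma_*^2=\psi_{\gamma\gamma}(\theta^*,\gamma^*)$, set
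$$b_n=k_n^*-\frac{1}{n\gamma_n}\Big(\frac{d+1}{2}\log n-\log C_*\Big),\qquad C_*=\frac{(2\pi)^{(d-1)/2}g(\theta^*)}{\gamma^*\sigma_*\sqrt{\det B}}.\tag{4.2}$$

Write $T=T(\theta^*)$. Call a nonzero $t\in T$ *resonant* if
$$\nabla_\theta G(\theta^*,\gamma^*+it)=0.$$
For nonlattice $X(\theta^*)$ there are no resonant frequencies. For resonant $t$, let $B_t$ be the complex symmetric matrix (4.1) evaluated at $(\theta^*,\gamma^*+it)$, and put
$$\kappa_t=\frac{\sqrt{\det B}}{(2\pi)^{d/2}}\int_{\mathbb R^d}e^{-u^{\mathsf T}B_tu/2}\,du.$$
The proof below shows that this integral converges. Set $\kappa_0=1$, and $\kappa_t=0$ for all other $t\in T$.

**THEOREM 4.1.** *Assume (1.1) and A1–A5, and define $b_n$ by (4.2). Then $(b_n)$ is a centering sequence, and the following hold.*

i.) *If there is no resonant frequency, then*
$$\big(n\gamma^*(M_n-b_n),\ \sqrt n(\hat\theta_n-\theta_n^*)\big)\Rightarrow(\Gamma,Z),$$
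*where $\mathrm P(\Gamma\le x)=\exp(-e^{-x})$, $Z$ is $N(0,B^{-1})$, and $\Gamma$ and $Z$ are independent.*

ii.) *Suppose that there is a resonant frequency and that $\log m_n=cn+o(\sqrt n)$. Let $x_0$ be a support point of $X(\theta^*)$. Along any subsequence for which $n(x_0-b_n)\to\omega$ modulo $h$, the variable $n(M_n-b_n)$ converges in law to*
$$F_\omega(x)=\exp\Big(-\int_{(x,\infty)}\gamma^*e^{-\gamma^*y}\rho_\omega(dy)\Big).$$
*Here $\rho_\omega$ is the $h$-periodic measure determined by*
$$\frac1h\int_{[0,h)}e^{ity}\rho_\omega(dy)=\kappa_te^{it\omega},\qquad t\in T.$$
*No affine normalization of $M_n$ has a Gumbel limit along any subsequence.*

Under A1–A5 and $\log m_n=cn+o(\sqrt n)$, a Gumbel limit therefore exists if and only if there is no resonant frequency.

As an illustration, let $X(\theta)=N(\theta)-C(\theta)$. Here $N(\theta)$ is integer valued with span one, such as a count of finished parts, and $C$ is a smooth deterministic cost. Assume A1–A5. For $t\in2\pi\mathbb Z$,
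$$G(\theta,z+it)=e^{-itC(\theta)}G(\theta,z).$$
So there is no resonance if $\nabla C(\theta^*)\ne0$, and the limit is Gumbel although every $X(\theta)$ is lattice. If $\nabla C(\theta^*)=0$, every nonzero $t\in T$ is resonant, with $B_t=B+it\nabla^2C(\theta^*)$. For $C\equiv0$ this gives $\kappa_t\equiv1$, and hence the discrete Gumbel laws.

For a concrete nonresonant case, take $d=1$ and let $N(\theta)$ be Poisson with mean $1+\theta$. Its effective objective $k_N$ has derivative $(e^{\gamma(\theta)}-1)/\gamma(\theta)>0$. The cost $C(\theta)=k_N(\theta)+(\theta-\frac12)^2$ then gives $\theta^*=\frac12$ and $C'(\theta^*)>0$.

PROOF OF THEOREM 4.1. *Step 1: the weights.* For large $n$, $k_n(\theta)$ is the solution $b$ of $I(\theta,b)=c_n$. By (3.1), $k_n-k=O(|c_n-c|)$ uniformly on $\Lambda$. Hence $\theta_n^*\to\theta^*$, $k_n^*\to k^*$ and $\gamma_n\to\gamma^*$.

Near $(\theta^*,k^*)$, the implicit function theorem shows that $\tau$ is $C^1$, with $\nabla_\theta\tau=-\nabla_\theta\psi_\gamma/\psi_{\gamma\gamma}$. Since $\partial_bI=\tau$ and $\nabla_\theta I=-\nabla_\theta\psi(\theta,\tau)$, the function $I$ is $C^2$ there, and $\nabla_\theta^2I(\theta^*,k^*)=B$. Also, $I(\cdot,k_n^*)$ has the local minimum $c_n$ at $\theta_n^*$. Therefore
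$$\nabla_\theta I(\theta_n^*,k_n^*)=0,\qquad \nabla_\theta\psi(\theta^*,\gamma^*)=0.\tag{4.3}$$

Write $\theta=\theta_n^*+u/\sqrt n$ and $\beta_n=n(b_n-k_n^*)=O(\log n)$. On a small fixed neighborhood $V$ of $\theta^*$, Taylor's theorem gives
$$nI(\theta,b_n)=nI(\theta,k_n^*)+\gamma_n\beta_n+O\Big(\frac{|u|\log n}{\sqrt n}\Big)+o(1).$$
The quantity $nI(\theta,k_n^*)-nc_n$ converges to $u^{\mathsf T}Bu/2$ locally uniformly in $u$, and is at least $2\epsilon|u|^2$ on $V$ for some $\epsilon>0$. Let $\varphi$ be the $N(0,B^{-1})$ density. Substituting (4.2), we obtain
$$m_nw_n(\theta,b_n)=\frac{n^{d/2}\varphi(u)}{g(\theta^*)}(1+o(1))$$
locally uniformly in $u$, and $m_nw_n(\theta,b_n)\le Cn^{d/2}e^{-\epsilon|u|^2}$ on $V$. The total weight outside $V$ is exponentially small, by (3.1).

Choose $\epsilon_n\to0$ so slowly that the supremum in A5 is $o((\epsilon_n/n)^d)$, and partition space into cubes of side $\epsilon_n/n$. Each cube meeting $V$ contains at most $Cm_n(\epsilon_n/n)^d$ design points. Each cube within $o(1)$ of $\theta^*$ contains $m_n(\epsilon_n/n)^d(g(\theta^*)+o(1))$ of them. With $u_j=\sqrt n(\theta_j-\theta_n^*)$ and sums taken over $\theta_j\in U$, it follows that
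$$\sum_jw_j\delta_{u_j}\Rightarrow\varphi(u)\,du\tag{4.4}$$
as finite measures. In particular, $W_n(b_n)\to1$.

The same count gives a quadrature formula. Let $\Phi_n$ be uniformly bounded continuous functions such that $\Phi_n(\theta')-\Phi_n(\theta)\to0$ whenever $\theta\to\theta^*$ and $\theta'-\theta=o(1/n)$. Then, for $\zeta\in C_c(\mathbb R^d)$,
$$\sum_jw_j\zeta(u_j)\Phi_n(\theta_j)=\int\zeta(u)\varphi(u)\Phi_n(\theta_n^*+u/\sqrt n)\,du+o(1).\tag{4.5}$$

*Step 2: nonresonant frequencies.* For $f\in\mathcal S_0$, set
$$\Phi_n(\theta)=\int f\,d\rho_{n,\theta,b_n},\qquad Y_n(\zeta,f)=\sum_jw_j\zeta(u_j)\Phi_n(\theta_j).$$
By Proposition 3.1 i.), the $\Phi_n$ are uniformly bounded on $U$. If the support of $\hat f$ contains no nonzero point of $T$, then Proposition 3.1 iii.) and (4.4) give
$$Y_n(\zeta,f)\to\hat f(0)\int\zeta\varphi.\tag{4.6}$$
By a partition of unity, it remains to treat $\hat f$ supported in $[t-\delta,t+\delta]$, where $t\in T\setminus\{0\}$ and $\delta$ is small.

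Near $(\theta^*,k^*,t)$, let
$$\xi(\theta,b,s)=\log\chi(\theta,b,s)=\psi(\theta,\tau+is)-\psi(\theta,\tau)-isb.$$
For $z$ near $\gamma^*$ we have $G(\theta^*,z+it)=e^{itx_0}G(\theta^*,z)$, where $x_0$ is any support point of $X(\theta^*)$. Together with (4.3), this shows that at $(\theta^*,k^*,t)$
$$\partial_s^2\xi=-\sigma_*^2,\qquad \nabla_\theta\xi=a_t:=\nabla_\theta\psi(\theta^*,\gamma^*+it).$$
For small $\delta$ and $(\theta,b)$ near $(\theta^*,k^*)$, the function $\operatorname{Re}\xi$ is nonpositive on $[t-\delta,t+\delta]$ and has second derivative at most $-\sigma_*^2/2$ there. It is thus at most $-\sigma_*^2(s-\hat s)^2/4$, where $\hat s$ is its maximizer on that interval. Consequently
$$\sqrt n\int_{t-\delta}^{t+\delta}|\chi(\theta,b,s)|^n\,ds\le C.\tag{4.7}$$

Let $\theta\to\theta^*$ and $e_n\to e\in\mathbb R^d$. For each fixed $\delta'>0$, the range $\delta'\le|s-t|\le\delta$ contributes an exponentially small amount to (3.3). On $|s-t|\le\delta'$, the mean value theorem gives
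$$\chi(\theta+e_n/n,b_n,s)^n=\chi(\theta,b_n,s)^n\exp\big(a_t\cdot e+R_n(s)\big),$$
where $\limsup_n\sup_s|R_n(s)|\to0$ as $\delta'\to0$. Using (3.3) and (4.7), and then letting $\delta'\to0$, we find that
$$\Phi_n(\theta+e_n/n)=e^{a_t\cdot e}\,\Phi_n(\theta)+o(1).\tag{4.8}$$

The case $e=0$ shows that (4.5) applies to $\Phi_n$. If $t$ is not resonant, then $a_t\ne0$, and we can choose $e$ with $e^{a_t\cdot e}\ne1$. Shifting $u$ by $e/\sqrt n$ in the integral in (4.5) changes $\zeta\varphi$ by $o(1)$ in $L^1$. By (4.8),
$$Y_n(\zeta,f)=e^{a_t\cdot e}\,Y_n(\zeta,f)+o(1).$$
Hence $Y_n(\zeta,f)\to0$.

*Step 3: proof of i.).* If there is no resonance, Step 2 shows that (4.6) holds for every $f\in\mathcal S_0$. By density and Proposition 3.1 i.), it also holds for $f\in C_c(\mathbb R)$.

Consider the independent random points $\big(u_j,\,n(\overline X_n(\theta_j)-b_n)\big)$. By (3.2), the sum of their laws converges vaguely to
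$$\varphi(u)\,du\otimes\gamma^*e^{-\gamma^*y}dy.$$
By (4.4) and the tail bounds in the proof of Theorem 3.1, this convergence is weak on $\mathbb R^d\times(x,\infty)$ for every $x$. The probability that any given point lies in this set tends to zero uniformly. The Laplace functionals therefore converge, and on each such set the point process converges to a Poisson process with the displayed intensity.

The limit process has an a.s. unique highest point, whose density is
$$\varphi(u)\,\gamma^*e^{-\gamma^*y}\exp(-e^{-\gamma^*y}).$$
The continuous mapping theorem, followed by letting $x\to-\infty$, proves i.).

*Step 4: proof of ii.).* Now $c_n-c=o(n^{-1/2})$. Hence $k_n^*-k^*$ and $b_n-k^*$ are $o(n^{-1/2})$. So is $\theta_n^*-\theta^*$, by (4.3) and the invertibility of $B$.

Let $t$ be resonant, and let $\hat f$ be supported near $t$. Define
$$\Psi(\theta,z)=\psi(\theta,z+it)-\psi(\theta,z)-itx_0,$$
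choosing the branch for which $\Psi(\theta^*,\cdot)\equiv0$. Resonance and (4.3) give $\nabla_\theta\Psi(\theta^*,\gamma^*)=0$. At $(\theta^*,\gamma^*)$, put
$$H=\nabla_\theta^2\Psi,\qquad q=\nabla_\theta\Psi_z,\qquad v=\nabla_\theta\psi_\gamma.$$
Then
$$B_t-B=-H+\frac{qv^{\mathsf T}+vq^{\mathsf T}+qq^{\mathsf T}}{\sigma_*^2}.\tag{4.9}$$

Fix $u$, and take $\theta=\theta_n^*+u/\sqrt n$. We have
$$\tau(\theta,b_n)=\gamma^*-\frac{v\cdot u}{\sigma_*^2\sqrt n}+o(n^{-1/2}),$$
and the exact factorization
$$\chi(\theta,b_n,t+s/\sqrt n)^n=e^{itn(x_0-b_n)}\,\chi(\theta,b_n,s/\sqrt n)^n\,e^{n\Psi(\theta,\tau+is/\sqrt n)}.$$
The middle factor tends to $e^{-\sigma_*^2s^2/2}$. For small $\delta$, its modulus is at most $e^{-\sigma_*^2s^2/4}$ on $|s|\le\delta\sqrt n$. Taylor's theorem gives
$$n\Psi(\theta,\tau+is/\sqrt n)\to\tfrac12u^{\mathsf T}Hu+(q\cdot u)\Big(is-\frac{v\cdot u}{\sigma_*^2}\Big).$$
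Moreover, $|\Psi(\theta,z)|\le C|\theta-\theta^*|(|\theta-\theta^*|+|z-\gamma^*|)$ near $(\theta^*,\gamma^*)$. The left side of the last display is therefore $O(1+|s|)$ on $|s|\le\delta\sqrt n$. We may apply dominated convergence in (3.3). Evaluating the Gaussian integral and using (4.9), we obtain
$$e^{-itn(x_0-b_n)}\,\Phi_n(\theta_n^*+u/\sqrt n)\to\hat f(t)\exp\big(-\tfrac12u^{\mathsf T}(B_t-B)u\big).\tag{4.10}$$

The left side of (4.10) has a bound that does not depend on $u$. Choosing $f$ with $\hat f(t)\ne0$, we see that $\operatorname{Re}(B_t-B)$ is positive semidefinite. The integral defining $\kappa_t$ thus converges, and $\kappa_t^2=\det B/\det B_t\ne0$.

Combine (4.5), (4.10) and Step 2, and let $\zeta$ increase to one, as (4.4) permits. For $\bar\rho_n=\sum_jw_j\rho_{n,\theta_j,b_n}$ and every $f\in\mathcal S_0$, this gives
$$\int f\,d\bar\rho_n=\sum_{t\in T}\kappa_te^{itn(x_0-b_n)}\hat f(t)+o(1).$$
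The measures $\bar\rho_n$ are uniformly bounded on unit intervals. Along the subsequence in ii.), they therefore converge vaguely to an $h$-periodic measure, whose Fourier coefficients are $\kappa_te^{it\omega}$ by Poisson summation. The weights concentrate at $\theta^*$, so $L_n\to\gamma^*e^{-\gamma^*y}\rho_\omega(dy)$. Relation (3.4) now gives convergence to $F_\omega$.

Finally, periodicity implies that
$$\log F_\omega(x+h)=e^{-\gamma^*h}\log F_\omega(x).$$
If $F_\omega$ were a Gumbel law, its scale would have to be $1/\gamma^*$, and $\rho_\omega$ would be a multiple of Lebesgue measure. This is impossible, because $\kappa_t\ne0$ at a resonant $t$. Every subsequence has a further subsequence along which $n(x_0-b_n)$ converges modulo $h$. The convergence of types theorem therefore excludes a Gumbel limit under any affine normalization. □
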